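# Failure of Efron's bootstrap bias correction for trimmed Wasserstein distances between densities in dimension four and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán proved a CLT for squared trimmed $L_2$-Wasserstein distances on the line. They suggested a bootstrap correction of the bias as a route to multivariate data. We show that the standard correction, based on Efron's bootstrap, cannot extend their theorem.

Take two independent samples of size $n$ from laws on $\mathbb R^k$ with finite moments of order $4+\delta$. The error of the corrected statistic has a centered limit law at rate $\sqrt n$ only if the uncorrected error has the same limit. If $k\ge4$, neither has such a limit for any pair of absolutely continuous laws at positive trimmed distance. For these pairs, if $k\ge5$, the correction asymptotically leaves at least 42% of an error of exact order $n^{-2/k}$.

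The obstruction is common to all convex functionals: a bias whose leading term is removed by Efron's correction is $o(n^{-\gamma})$ for every $\gamma<\gamma_*\approx0.552$. An example shows that $\gamma_*$ is optimal in this class.

**Résumé.** Pour deux échantillons de même taille, issus de lois ayant des moments d'ordre $4+\delta$, la correction du biais par le bootstrap d'Efron n'élargit pas le domaine de validité du TCL centré pour le carré de la distance de Wasserstein coupée. En dimension $k\ge4$, ce TCL est en défaut pour tout couple de telles lois à densité et à distance coupée non nulle.

*MSC:* Primary 62G09, 49Q22; secondary 60F05, 60D05

*Keywords:* Incomplete mass transportation; Trimming; Similarity; Bootstrap; Bias; Multiplier inequality; CLT

## 1. Introduction

Two distributions can be compared by the cost of transporting one to the other. When both may be contaminated, it is sensible to let each discard part of its mass first. This leads to the following notion, taken from [1].

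**Definition 1.1.** *For $\alpha\in[0,1)$, the set $\mathcal R_\alpha(P)$ of $\alpha$-trimmings of a probability $P$ on $\mathbb R^k$ consists of the probabilities bounded above by $P/(1-\alpha)$.*

Fix $\alpha_1,\alpha_2\in[0,1)$ and put $c_i=1/(1-\alpha_i)$. The squared trimmed distance is

$$
\theta=\mathcal W_2^2\big(\mathcal R_{\alpha_1}(P),\mathcal R_{\alpha_2}(Q)\big)=\min_\pi\int\|x-y\|^2\,d\pi, \tag{1}
$$

where $\pi$ runs over the probabilities with marginals $\pi_1\le c_1P$ and $\pi_2\le c_2Q$. This covers two-sided trimming, one-sided trimming and the classical transportation cost. Let $P_n,Q_n$ be the empirical measures of independent i.i.d. samples $X_1,\dots,X_n$ from $P$ and $Y_1,\dots,Y_n$ from $Q$. We write $T_n$ for the value of (1) at $(P_n,Q_n)$.

Theorem 3.1 of [1] gives, on the line, a centered normal limit for $\sqrt n(T_n-\theta)$ under two-sided trimming, and with it tests of approximate similarity. In higher dimension the bias of $T_n$ interferes. The authors of [1] report good results for Gaussian data in dimensions 2 to 6 once the centering is corrected, and they expect that a bootstrap could help to supply this correction. The standard choice, going back to Efron [8], is

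$$
\tilde T_n=T_n-(E^*T_n^*-T_n), \tag{2}
$$

where $T_n^*$ is computed from resamples of size $n$ and $E^*$ is expectation given the data.

We prove, under the moment condition of [1], that (2) never produces a centered CLT where there was none before. If $k\ge4$, the CLT fails for every pair of densities with $\theta>0$, including the Gaussian pairs simulated in [1]. For such pairs and $k\ge5$, the coverage of the basic bootstrap confidence interval tends to zero.

The reason is that a bootstrap sample is a mixture of smaller genuine samples: the observations drawn at least once, those drawn at least twice, and so on. Convexity then limits the factor by which resampling can inflate a bias. Formula (2) needs this factor to be 2. For a bias of order $n^{-1/2}$ it is asymptotically at most

$$
\sum_{j\ge1}\sqrt{\Pr(\mathrm{Poisson}(1)\ge j)}\approx1.829 .
$$

Section 2 develops this argument for convex functionals and shows that it is sharp among them. Section 3 contains the main theorem and its consequences for similarity tests. Section 4 proves the bias estimates that the main theorem needs, without regularity assumptions on the densities or the optimal plan. We consider only corrections that reweight the observations, so smoothed and parametric bootstraps are not covered.

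We now place these results among earlier work.

* For the untrimmed cost, a CLT centered at $ET_n$ holds in every dimension [5]; see [4] for a survey. Lower bounds of order $n^{-2/k}$ are known for particular pairs and, up to logarithms, in the minimax sense [18, 21]. The same order appears when a uniform sample is trimmed towards its own law [6]. Minimax bounds do not decide what a correction does at a fixed pair, as Remark 3.4 illustrates.
* Known failures of the bootstrap for transport costs [23] and for general functionals [9] come from a lack of differentiability, in situations where the normalized statistic already converges. We assume no such convergence, in the spirit of the Giné–Zinn theorem for empirical processes [11].
* Bootstrap bias correction is analyzed for the binomial model in [17] and for smooth convex functions in [20]. Simulations in [16] warn against using the bootstrap to correct the earth mover's distance.

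The decomposition of weights into layers is the device behind the multiplier inequality of Pisier and Fernique; see [24, Section 2.9], and [19, 13] for its optimality and for slower rates. Our contribution here is to keep its exact constant and play it against the coefficient 2 in (2).

Section 4 uses ideas from random matching: upper and lower cell problems [2, 7, 12], dyadic couplings [7, 10], stationary couplings [14], and the matching of midpoints of an optimal plan [18]. Boundary conditions in random matching are the subject of [15], and we claim no novelty for the balanced case of Proposition 4.1. An expansion of the untrimmed bias in the plane is given in [26].

As for notation, $\ell^k$ is Lebesgue measure, $|\mu|$ is the mass of a positive measure, and $\sigma_1,\sigma_2$ are the marginals of $\sigma$. The constant $C$ may change from line to line.

## 2. Resampling corrections of convex functionals

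In this section $\Phi$ is any real convex function of a pair of finitely supported probabilities, measurable in the atoms and their masses. We assume that $T_n=\Phi(P_n,Q_n)$ is integrable and that $\theta$ is a number with

$$
b_n:=ET_n-\theta\ge0\qquad\text{for all }n .
$$

We put $b_0=0$. An empirical measure is the average of those of its subsamples of a given size. Hence convexity gives

$$
E\Phi(P_r,Q_s)-\theta\le b_{r\wedge s}. \tag{3}
$$

**Definition 2.1.** *A resampling scheme with limit weight $W$ is a sequence of exchangeable nonnegative vectors $(W_{n,1},\dots,W_{n,n})$ with sum $n$, such that $\sup_nEW_{n,1}^p<\infty$ for all $p\ge1$ and*

$$
A_n(t):=\tfrac1n\#\{i:W_{n,i}>t\}\to\Pr(W>t)
$$

*in probability for almost every $t>0$.*

Efron's multinomial weights form such a scheme, with $W$ Poisson of mean one. So do the Dirichlet weights of the Bayesian bootstrap, with $W$ standard exponential.

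Let $P_n^*=n^{-1}\sum_iW_{n,i}\delta_{X_i}$. Define $Q_n^*$ and $A_n'$ from an independent copy of the weights, both copies being independent of the data. For a fixed $a>0$ set

$$
T_n^*=\Phi(P_n^*,Q_n^*),\qquad \tilde T_n=T_n-a(E^*T_n^*-T_n).
$$

*Efron's correction* means multinomial weights and $a=1$. Jensen's inequality gives $E^*T_n^*\ge T_n$. We write

$$
b_n^*=ET_n^*-\theta,\qquad \tilde b_n=E\tilde T_n-\theta=(1+a)b_n-ab_n^* ,
$$

and, for $0<\gamma<1$,

$$
K(\gamma)=\int_0^\infty\Pr(W>t)^{1-\gamma}\,dt,\qquad \rho(\gamma)=1+a-aK(\gamma).
$$

### 2.1. The bias left by a correction

**Proposition 2.2.** *For every $n$,*

$$
b_n^*\le E\int_0^\infty\Big[(A_n\wedge A_n')\,b_{n(A_n\wedge A_n')}+|A_n-A_n'|\,b_{n(A_n\vee A_n')}\Big]dt. \tag{4}
$$

**Proof.** Condition on the weights. Then $A_n$ and $A_n'$ are probability densities on $(0,\infty)$. Let $P^{[t]}$ be the empirical measure of the $X_i$ with $W_{n,i}>t$. These form an i.i.d. sample of size $nA_n(t)$, and

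$$
P_n^*=\int_0^\infty P^{[t]}A_n(t)\,dt .
$$

Define $Q^{[t]}$ in the same way. For any coupling $(\tau,\tau')$ of the densities $A_n,A_n'$, convexity and (3) bound the conditional bias by the mean of $b_{nA_n(\tau)\wedge nA_n'(\tau')}$.

Choose a coupling that puts density $A_n\wedge A_n'$ on the diagonal. This part gives the first term of (4). The rest has marginal densities $(A_n-A_n')_+$ and $(A_n'-A_n)_+$. On it we use $b_{r\wedge s}\le b_r+b_s$, which gives the second term. □

**Theorem 2.3.** *Let $0<\gamma<1$ and $\bar B=\limsup n^\gamma b_n\in[0,\infty]$.*

(a) *If $\bar B<\infty$, then $\limsup n^\gamma b_n^*\le K(\gamma)\bar B$.*

(b) *If $\bar B>0$, there is a subsequence along which*

$$
n^\gamma b_n\to\bar B\qquad\text{and}\qquad\liminf\ \tilde b_n/b_n\ge\rho(\gamma).
$$

*If $n^\gamma b_n$ has a finite positive limit, this holds along the whole sequence.*

**Proof.** For every $p$ we have

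$$
EA_n(t)^{1-\gamma}\le(EA_n(t))^{1-\gamma}\le\min(1,C_pt^{-p(1-\gamma)}).
$$

Dominated convergence therefore gives

$$
E\int(A_n\wedge A_n')^{1-\gamma}dt\to K(\gamma),\qquad E\int|A_n-A_n'|^{1-\gamma}dt\to0 .
$$

Put $H_n=\max_{r\le n}r^\gamma b_r$. After multiplication by $n^\gamma$, the two integrands in (4) are at most $H_n(A_n\wedge A_n')^{1-\gamma}$ and $H_n|A_n-A_n'|^{1-\gamma}$. Thus

$$
n^\gamma b_n^*\le(K(\gamma)+o(1))H_n .
$$

If $\bar B=\infty$, infinitely many $n$ satisfy $n^\gamma b_n=H_n$, and (b) holds along them.

Suppose $\bar B<\infty$. Given $\varepsilon>0$, choose $r_0$ such that $r^\gamma b_r\le\bar B+\varepsilon$ for $r\ge r_0$. For $x\in\{0,1/n,\dots,1\}$,

$$
n^\gamma x\,b_{nx}\le(\bar B+\varepsilon)x^{1-\gamma}+C\min(x,r_0/n)^{1-\gamma}.
$$

Use this in the first term of (4). The contribution of the last summand vanishes by the same domination, and (a) follows. In turn, (a) gives (b) along any subsequence on which $n^\gamma b_n\to\bar B$. □

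The constant $\rho(\gamma)$ cannot be improved, whatever the scheme.

**Example 2.4.** Let $w_i=i^{1-\gamma}-(i-1)^{1-\gamma}$, a decreasing sequence. Define

$$
\Phi(P',Q')=\sup\sum_iw_iP'(\{x_i\}),
$$

the supremum being over sequences of distinct points. This is a supremum of linear functionals, and it vanishes when $P'$ has no atoms. Take $P$ without atoms and $\theta=0$. Ordering the atoms of $P_n^*$ by size gives, almost surely,

$$
T_n=n^{-\gamma},\qquad T_n^*=n^{-\gamma}\int_0^\infty A_n(t)^{1-\gamma}dt .
$$

Hence $b_n=n^{-\gamma}$ and $\tilde b_n/b_n\to\rho(\gamma)$.

### 2.2. The critical exponent of Efron's correction

For Efron's weights, $K(\gamma)=\sum_{j\ge1}q_j^{1-\gamma}$ with $q_j=e^{-1}\sum_{i\ge j}1/i!$. This function increases continuously from 1 to $\infty$. So the equation $K(\gamma)=2$ has a unique root, $\gamma_*\approx0.552$.

The essential point is that $\gamma_*>1/2$, and it can be checked by hand. The first five values of $\sqrt{q_j}$ are below $0.796$, $0.515$, $0.284$, $0.138$ and $0.061$. Since $q_{j+1}\le q_j/(j+1)$, the others add up to at most $0.061/(\sqrt6-1)<0.043$. Therefore

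$$
K(1/2)<1.84,\qquad\rho(1/2)>0. \tag{5}
$$

**Corollary 2.5.** *For Efron's correction, if $b_n>0$ for all $n$ and $\tilde b_n=o(b_n)$, then $b_n=o(n^{-\gamma})$ for every $\gamma<\gamma_*$. There is a convex functional with $b_n=n^{-\gamma_*}$ and $\tilde b_n=o(b_n)$.*

**Proof.** For $0<\gamma<\gamma_*$ we have $\rho(\gamma)>0$, so Theorem 2.3(b) excludes $\bar B>0$. The second claim is Example 2.4 with $\gamma=\gamma_*$. □

## 3. Centering of empirical trimmed distances and applications

From now on $\Phi$ and $\theta$ are given by (1). Mixing admissible plans shows that $\Phi$ is convex, and $b_n\ge0$ follows from the duality formula (11) below. We use the moment condition of [1]:

$$
P\text{ and }Q\text{ have finite moments of order }4+\delta\text{, for some }\delta>0. \tag{6}
$$

Some statements also require

$$
P\ll\ell^k,\qquad Q\ll\ell^k,\qquad\theta>0. \tag{7}
$$

**Theorem 3.1.** *Assume (6), and let $\tilde T_n$ be a correction as in Section 2.*

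(a) *Suppose $\rho(1/2)>0$, as is the case for Efron's correction. In any dimension, $\sqrt n(\tilde T_n-\theta)$ is tight if and only if $\sqrt n(T_n-\theta)$ is tight. If either sequence converges weakly to a law with mean zero, then $\sqrt n\,E|\tilde T_n-T_n|\to0$, so both converge to that law.*

(b) *If $\rho(1/2)>0$, $k\ge4$ and (7) holds, then neither sequence converges weakly to a law with mean zero.*

(c) *If $k\ge5$ and (7) holds, then $n^{2/k}(T_n-\theta)$ converges in probability to a constant $B\in(0,\infty)$. Moreover, for every $\varepsilon>0$,*

$$
\Pr\Big(\tilde T_n-\theta\ge\big(\rho(2/k)-\varepsilon\big)(T_n-\theta)\Big)\to1 .
$$

We discuss the statistical meaning before the proof. Table 1 lists some values of $\rho(2/k)$. For $k\ge5$ they bound from below the asymptotic fraction of the error that survives the correction. For $k=4$ we obtain this only for the bias and along a subsequence.

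The last row concerns the double bootstrap $3T_n-3E^*T_n^*+E^*T_n^{**}$, where $T_n^{**}$ is computed from resamples of the resamples. Since $E^*T_n^{**}\ge E^*T_n^*$, this statistic is at least the correction with multinomial weights and $a=2$. So (c) applies to it.

*Table 1. Values of $\rho(2/k)$, rounded down. A dash means that the bound is not positive.*

| Correction | $k=4$ | $k=5$ | $k=6$ | $k=10$ | $k\to\infty$ |
|---|---|---|---|---|---|
| Efron | 0.17 | 0.42 | 0.56 | 0.77 | 1 |
| Bayesian, $a=1$ | – | 0.33 | 0.50 | 0.75 | 1 |
| Double bootstrap | – | – | 0.12 | 0.54 | 1 |

The hypotheses tested in [1] are $H_1:\theta\le\Delta^2$ and $H_2:\theta\ge\Delta^2$. With Efron's correction, the tests would compare

$$
Z_n=\sqrt n(\tilde T_n-\Delta^2)/\hat\sigma_n
$$

with normal quantiles. Under the assumptions of (c), $Z_n\to+\infty$ in probability whenever $\hat\sigma_n>0$ is tight and $\Delta^2=\theta+o(n^{-2/k})$.

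Thus the type I error of the test of $H_1$ tends to one at $\theta=\Delta^2$. The power of the test of $H_2$ tends to zero for thresholds $\Delta^2=\theta+n^{-\gamma}$ with $2/k<\gamma<1/2$, where a $\sqrt n$-consistent statistic would give power tending to one.

Also, by Lemma 3.3 and Chebyshev's inequality, any fixed bootstrap quantile of $2T_n-T_n^*$ equals $\tilde T_n+O_P(n^{-1/2})$. Hence the coverage of the basic bootstrap interval tends to zero.

The proof of Theorem 3.1 combines Section 2 with two facts about transport. The first is proved in Section 4.

**Theorem 3.2.** *Let $P,Q$ have finite fourth moments and satisfy (7). Then $\liminf n^{2/k}b_n>0$. If $k\ge5$, then $n^{2/k}b_n$ has a finite limit.*

The second adapts the Efron–Stein argument of [5].

**Lemma 3.3.** *Under (6), the variances of $T_n$ and $E^*T_n^*$ are $O(1/n)$. For Efron's weights, $\operatorname{Var}^*(T_n^*)=O_P(1/n)$.*

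**Proof.** Fix weights $w_i,w_j'$. The weighted statistic is

$$
Z=\min_p\sum_{i,j}p_{ij}\|X_i-Y_j\|^2,
$$

where $p\ge0$ has total mass one, row sums at most $c_1w_i/n$ and column sums at most $c_2w_j'/n$. Let $p$ be optimal, and let $Z^{(i)}$ be the value obtained when $X_i$ is replaced by an independent copy $X_i'$. The inequalities of Cauchy–Schwarz and Young give

$$
(Z^{(i)}-Z)_+^2\le\frac{c_1w_i}{n}\sum_jp_{ij}\|X_i'-Y_j\|^4
\le\frac Cn\sum_jp_{ij}\Big(w_i^{1+4/\delta}+\|X_i'\|^{4+\delta}+\|Y_j\|^{4+\delta}\Big).
$$

Sum over $i$, use the marginal constraints, and treat the $Y_j$ likewise. The Efron–Stein inequality yields

$$
\operatorname{Var}Z\le\frac Cn\Big(\frac1n\sum_i\big(w_i^{2+4/\delta}+(w_i')^{2+4/\delta}\big)+\int\|x\|^{4+\delta}d(P+Q)\Big),
$$

with $C$ independent of $P$ and $Q$.

Unit weights give the claim for $T_n$. Applied to $(P_n,Q_n)$ in place of $(P,Q)$, they give the claim for $\operatorname{Var}^*$. Finally, independence and Jensen's inequality give $\operatorname{Var}(E^*T_n^*)\le E\operatorname{Var}(T_n^*\mid\text{weights})$, which is $O(1/n)$. □

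**Proof of Theorem 3.1.** By Lemma 3.3, both sequences in (a) have bounded variances. Each is therefore tight exactly when its mean is bounded. In that case it is uniformly integrable, so a centered weak limit forces the mean to tend to zero.

Apply Theorem 2.3 with $\gamma=1/2$. Since $\rho(1/2)>0$, the sequence $\sqrt n\,\tilde b_n$ is bounded if and only if $\sqrt n\,b_n$ is. Similarly, one tends to zero if and only if the other does. In the latter case Theorem 2.3(a) also gives

$$
\sqrt n\,E|\tilde T_n-T_n|=a\sqrt n\,(b_n^*-b_n)\to0 .
$$

This proves (a). Under the assumptions of (b), Theorem 3.2 rules out $\sqrt n\,b_n\to0$, which proves (b).

For $k\ge5$, fluctuations of order $n^{-1/2}$ are negligible compared with $n^{-2/k}$. So (c) follows from Theorem 3.2 and the last statement of Theorem 2.3. □

**Remark 3.4.** Under the assumptions of (c), a correction that depends on the dimension does remove the leading error. Let $\bar T_n$ be the average of the statistic over all pairs of subsamples of size $\lfloor n/2\rfloor$. Theorem 3.2 and Lemma 3.3 give

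$$
T_n-\frac{\bar T_n-T_n}{2^{2/k}-1}=\theta+o_P(n^{-2/k}).
$$

So (c) describes a defect of the bootstrap that other estimators need not share at a fixed pair. We do not claim a $\sqrt n$ rate for this estimator.

## 4. The bias of empirical trimmed distances

At scale $n^{-1/k}$, the empirical problem looks like a transportation problem between two Poisson processes. We study that problem first and then use it to prove Theorem 3.2.

### 4.1. Incomplete transportation between Poisson processes

Let $\xi,\eta$ be independent homogeneous Poisson processes on $\mathbb R^k$, with atoms of mass $c_1$ and $c_2$ respectively. Let their mean measures be $\lambda_1\ell^k$ and $\lambda_2\ell^k$, with $\lambda_1\ge\lambda_2>0$. Let $q$ be a positive definite quadratic form with $q(t)\le\|t\|^2$.

For an integer $L\ge1$, put $\Lambda=\Lambda_L=[0,L)^k$. Let $\Lambda^\circ$ be the set of its points at distance at least $\sqrt L$ from the boundary. Define

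$$
\underline S_L=\min_\sigma\Big\{\int q(s-t)\,d\sigma+\sqrt L\,(\eta-\sigma_2)(\Lambda^\circ)\Big\},
$$

$$
\overline S_L=\min_\sigma\Big\{\int q(s-t)\,d\sigma+kL^2(\eta-\sigma_2)(\Lambda)\Big\}.
$$

Both minima are over measures on $\Lambda\times\Lambda$ with $\sigma_1\le\xi$ and $\sigma_2\le\eta$. Clearly $\underline S_L\le\overline S_L$.

**Proposition 4.1.** *The number $\beta=\liminf L^{-k}E\underline S_L$ is positive. If $k\ge5$, then*

$$
L^{-k}E\overline S_L\le C\lambda_2^{1-2/k}\qquad\text{and}\qquad L^{-k}E\overline S_L\to\beta,
$$

*where $C$ depends only on $k,c_1,c_2$.*

**Proof.** Each unit of $\eta$-mass at $t\in\Lambda^\circ$ costs at least $1\wedge\min_{s\in\operatorname{supp}\xi}q(s-t)$. Hence $\beta>0$. Assume from now on that $k\ge5$.

*Step 1. Dyadic estimates.* For finite measures $F,G$ on $\Lambda$, let

$$
\mathsf d^2(F,G)=\min_{\sigma_1\le F,\ \sigma_2\le G}\Big\{\int\|s-t\|^2d\sigma+kL^2\big(|F|+|G|-2|\sigma|\big)\Big\}.
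$$

Then $\mathsf d$ satisfies the triangle inequality. Indeed, it is the $\mathcal W_2$ distance obtained by adding a point at distance $\sqrt kL$ from every point of $\Lambda$, with large masses there that equalize the totals.

For a signed measure $\zeta$, put $[\zeta]=\sum_Il(I)^2|\zeta(I)|$. The sum is over all dyadic subcubes $I$ of $\Lambda$, and $l(I)$ is the side of $I$.

Consider the *greedy coupling*, which matches as much as possible within the cubes of one generation, then within their parents, and so on. The mass left after a generation is the sum of $|F(I)-G(I)|$ over that generation. Starting from arbitrarily fine generations, we obtain

$$
\mathsf d^2(F,G)\le C[F-G]. \tag{8}
$$

Note also that $[\zeta]\le2L^2\|\zeta\|_{TV}$.

Take $\zeta=(\lambda_2/\lambda_1)\xi-\eta$, so that $\overline S_L\le C[\zeta]$. A cube of side $l$ satisfies

$$
E|\zeta(I)|\le C\min\big(\lambda_2l^k,(\lambda_2l^k)^{1/2}\big).
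$$

Since $k>4$, summation gives $E\overline S_L\le C\lambda_2^{1-2/k}L^k$. Moreover, $L^{-k}\overline S_L$ has bounded second moments. To see this, use Minkowski's inequality for sides $l\ge1$ and the total masses for $l<1$.

Similarly, suppose that $0\le w\le1$ and $\int_\Lambda w\le2\varepsilon L^k$, with $\varepsilon<1$. Then

$$
E[w(\xi-\lambda_1\ell^k)]+E[w(\eta-\lambda_2\ell^k)]\le C\sqrt\varepsilon\,L^k, \tag{9}
$$

with $C$ independent of $w,\varepsilon,L$. Indeed, by Cauchy–Schwarz a generation of side $l\ge1$ contributes at most $C\sqrt\varepsilon\,l^{2-k/2}L^k$. One of side $l<1$ contributes at most $C\varepsilon l^2L^k$.

*Step 2. A stationary plan.* Choose a minimizer for $\underline S_L$ measurably, and let $\sigma^{(z)}$ be the result of the same rule in the cube $z+\Lambda$. The plan

$$
\Gamma^L=L^{-k}\int\sigma^{(z)}\,dz
$$

is a translation covariant function of $(\xi,\eta)$, with marginals below $\xi$ and $\eta$. Take a sequence of values of $L$ realizing $\beta$. Along it, the mean cost of $\Gamma^L$ per unit volume is at most $\beta+o(1)$. Its mean mass per unit volume is at least

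$$
L^{-k}\big(\lambda_2\ell^k(\Lambda^\circ)-E\underline S_L/\sqrt L\big)\to\lambda_2 .
$$

Let $g_L(s,\xi,\eta)\in[0,c_2]$ be the mass given to the pair $(s,0)$ after atoms at $s$ and $0$ are added to $\xi$ and $\eta$. By the Mecke formula, the mean mass and cost per unit volume are a fixed multiple of $E\int g_L\,ds$ and $E\int qg_L\,ds$.

The $g_L$ are thus bounded in $L_2$. By Mazur's lemma, a sequence of convex combinations of their tails converges almost everywhere. By Fatou's lemma, the limit defines a covariant plan $\Gamma$ with $\Gamma_1\le\xi$, $\Gamma_2\le\eta$ and mean cost at most $\beta$. No mass is lost, because $E\int_{\|s\|>R}g_L\,ds\le C/R^2$. Therefore $\Gamma_2=\eta$, and also $\Gamma_1=\xi$ if $\lambda_1=\lambda_2$.

Finally, we average this rule with its conjugate under the reflection $s\mapsto-s$. The mean of the displacement $s-t$ per unit volume is then zero.

*Step 3. Restriction to a cube.* Fix $\varepsilon\in(0,1/2)$. Choose a smooth $\chi_0$, compactly supported in $(0,1)^k$, with $0\le\chi_0\le1-\varepsilon$ and $\int\chi_0\ge1-2\varepsilon$. Put $\chi=\chi_0(\cdot/L)$ and $w=(1-\chi)1_\Lambda$.

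Choose $\tau>0$ smaller than the distance from $\operatorname{supp}\chi_0$ to the boundary of the unit cube, with $\tau\operatorname{Lip}\chi_0\le\varepsilon/4$. If $\lambda_1>\lambda_2$, require also that $\tau\operatorname{Lip}\chi_0\le\varepsilon(1-\lambda_2/\lambda_1)$.

Let $\Gamma'$ be the restriction of $\Gamma$ to $\{\|s-t\|\le\tau L\}$. Since the mean cost is finite, the deleted pairs with an end in $\Lambda$ have expected mass $o(L^{k-2})$.

The plan $\sigma=\chi(t)\Gamma'(ds,dt)$ lives on $\Lambda\times\Lambda$ and has expected cost at most $\beta L^k$. It leaves $\eta'=\eta|_\Lambda-\sigma_2$ unmatched, and $E[\eta'-w\eta]=o(L^k)$. For every positive measure $\xi'\le\xi|_\Lambda-\sigma_1$,

$$
\overline S_L\le\int q\,d\sigma+\mathsf d^2(\xi',\eta').
$$

We claim that $\xi'$ can be chosen so that

$$
\mathsf d^2(\xi',\eta')\le C[w(\xi-\lambda_1\ell^k)]+C[w(\eta-\lambda_2\ell^k)]+o_P(L^k), \tag{10}
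$$

with $C$ independent of $\varepsilon$. Granting this, (9) and the uniform integrability of $L^{-k}\overline S_L$ give

$$
\limsup L^{-k}E\overline S_L\le\beta+C\sqrt\varepsilon,
$$

and the proposition follows.

If $\lambda_1>\lambda_2$, we use $\sigma_1\le(\chi+\tau\operatorname{Lip}\chi_0)\xi$ and $w\ge\varepsilon$ on $\Lambda$. They allow the choice $\xi'=(\lambda_2/\lambda_1)w\xi$, and (10) follows from (8).

*Step 4. Proof of (10) when $\lambda_1=\lambda_2=\lambda$.* Let $e$ be the first marginal of the signed measure $(\chi(s)-\chi(t))\Gamma'$. It is carried by $\Lambda$, and its variation is at most $\varepsilon\xi/4$. The measure $\xi'=w\xi+e$ is positive and lies below $\xi|_\Lambda-\sigma_1$. Furthermore,

$$
E\|e\|_{TV}=O(L^{k-1}),\qquad E|e(\Lambda)|\le E\Big|\int\chi\,d(\xi-\eta)\Big|+o(L^{k-2})=o(L^{k-2}).
$$

Let $\bar e$ be the density obtained by averaging $e$ over the dyadic cubes of side $l\in[L^{1/3},2L^{1/3})$. Put $e_0=\bar e-L^{-k}e(\Lambda)$. The last display gives

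$$
E[e-e_0\ell^k]\le Cl^2L^{k-1}+o(L^k)=o(L^k).
$$

On a cube $I$ of side $l$, Taylor's formula bounds $L|\bar e|$ by a constant, depending on $\chi_0$ and $\tau$, times

$$
\Big\|l^{-k}\int_{I\times\mathbb R^k}(s-t)\,d\Gamma\Big\|+l^{-k}\int_{I\times\mathbb R^k}\|s-t\|\min\Big(1,\frac{l+\|s-t\|}{L}\Big)d\Gamma .
$$

The law of this expression does not depend on the position of $I$. The first term tends to zero in mean by the ergodic theorem, since $\Gamma$ is a covariant function of Poisson processes and has mean displacement zero. The second does so by dominated convergence. Each term is at most

$$
\big(l^{-k}\xi(I)\big)^{1/2}\Big(l^{-k}\int_{I\times\mathbb R^k}\|s-t\|^2d\Gamma\Big)^{1/2},
$$

which has bounded moments of every order below 2, by Hölder's inequality. Hence, for $p=2k/(k+2)$,

$$
E\int_\Lambda|L\bar e|^p=o(L^k),\qquad\text{so that}\qquad\|\bar e\|_p^2=o_P(L^k).
$$

With probability tending to one, every cube $I$ of this generation has $\xi(I)\le\frac32\lambda l^k$. Hence, with probability tending to one, $|e_0|\le\lambda\varepsilon/2$ on $\Lambda$. On this event the densities $\lambda w+re_0$, $0\le r\le1$, have equal masses and are at least $\lambda\varepsilon/2$.

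Apply the Benamou–Brenier bound [3] along this segment, and then the scale invariant Sobolev–Poincaré inequality on a cube. This gives

$$
\mathcal W_2^2\big((\lambda w+e_0)\ell^k,\lambda w\ell^k\big)\le\frac2{\lambda\varepsilon}\sup_{\|\nabla g\|_2\le1}\Big(\int_\Lambda ge_0\Big)^2\le\frac C{\lambda\varepsilon}\|\bar e\|_p^2=o_P(L^k).
$$

Now pass from $\xi'$ to $(\lambda w+e_0)\ell^k$, then to $\lambda w\ell^k$, and then to $\eta'$. The triangle inequality, with (8) for the first and last moves, gives (10). □

### 4.2. Local structure of an optimal incomplete plan

Write $\mu=c_1P$, $\nu=c_2Q$, $\mu_n=c_1P_n$ and $\nu_n=c_2Q_n$. Add a point $*$ of mass $c_2-1$ to $\mu$, and one of mass $c_1-1$ to $\nu$, omitting a point whose mass is zero. Give cost zero to all pairs that involve $*$. The resulting complete transportation problem has value $\theta$.

Its cost is continuous, nonnegative and bounded by a sum of integrable functions of the two variables. By [25, Theorem 5.10], the dual problem has integrable maximizers $\varphi,\psi$. Define the nonnegative functions

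$$
D(x,y)=\|x-y\|^2-\varphi(x)-\psi(y),\qquad u=-\varphi-\psi(*),\qquad v=-\psi-\varphi(*).
$$

We set $u\equiv\infty$ if $\alpha_1=0$, and $v\equiv\infty$ if $\alpha_2=0$.

Fix an optimal plan $\pi$ in (1). Then $D$, $u$ and $v$ vanish almost everywhere for $\pi$, $\mu-\pi_1$ and $\nu-\pi_2$ respectively.

Let $\hat\pi$ be an optimal empirical plan. The dual objective of $(\varphi,\psi)$ at $(\mu_n,\nu_n)$ has mean $\theta$. Subtracting it from $T_n$ gives

$$
b_n=E\Big(\int D\,d\hat\pi+\int u\,d(\mu_n-\hat\pi_1)+\int v\,d(\nu_n-\hat\pi_2)\Big). \tag{11}
$$

From here on we assume (7). Let $U$ be the convex conjugate of $y\mapsto(\|y\|^2-\psi(y))/2$ on $\mathbb R^k$. Then $\varphi\le\|\cdot\|^2-2U$ and $\psi\le\|\cdot\|^2-2U^*$, so

$$
D(x,y)\ge2\big(U(x)+U^*(y)-\langle x,y\rangle\big)\ge0. \tag{12}
$$

All these inequalities are equalities $\pi$-a.e.

Let $S_1$ be the set where $d\pi_1/d\mu>0$, $U$ is differentiable and $\varphi=\|\cdot\|^2-2U$. Define $S_2$ likewise from $\pi_2,\nu,U^*,\psi$. Then $\pi_i(S_i)=1$. On these sets put

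$$
z_1(x)=x+\nabla U(x),\qquad z_2(y)=y+\nabla U^*(y).
$$

By Moreau's theorem [22, Theorem 31.5], every $z$ splits uniquely as $\mathsf x(z)+\mathsf y(z)$ with $\mathsf y(z)\in\partial U(\mathsf x(z))$. Both maps are 1-Lipschitz gradients of convex functions, and $\mathsf y=\nabla V$ for $V=U\circ\mathsf x+\|\mathsf y\|^2/2$. For $x\in S_1$ and $y\in S_2$, put $z'=z_1(x)$ and $z''=z_2(y)$. Substitution gives

$$
D(x,y)=2\big(V(z')-V(z'')-\langle\mathsf y(z''),z'-z''\rangle\big)-\|\mathsf y(z')-\mathsf y(z'')\|^2\le\|z'-z''\|^2. \tag{13}
$$

Let $M$ be the law of $x+y$ under $\pi$. It is the image of $\pi_i$ under $z_i$, and it has a finite fourth moment. It has a density $m$, because $\mathsf x$ maps null sets to null sets and carries $M$ to $\pi_1\ll\ell^k$. The images of $\mu|_{S_1}$ and $\nu|_{S_2}$ under $z_1$ and $z_2$ are equivalent to $M$. They have densities $m_1,m_2\ge m$.

**Lemma 4.2.** *For $M$-almost every $z$:*

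(i) *$\mathsf x$ has a symmetric derivative $J$ at $z$, with eigenvalues in $(0,1)$;*

(ii) *either $v(\mathsf y(z))>0$ and $m_2(z)=m(z)$, or $u(\mathsf x(z))>0$ and $m_1(z)=m(z)$.*

**Proof.** By Rademacher's theorem, $J$ exists almost everywhere. It is symmetric with eigenvalues in $[0,1]$. By the area formula, $\mathsf x$ maps $\{\det J=0\}$ to a null set, so $\{\det J=0\}$ is $M$-null. The same argument for $\mathsf y$ completes (i).

On $\{v>0\}$ we have $\pi_2=\nu$, so $m_2=m$ almost everywhere on $\{v\circ\mathsf y>0\}$. The same applies to $u$. It remains to exclude $u(x)=v(y)=0$, which can occur only if $\alpha_1,\alpha_2>0$. In that case duality reads

$$
\theta=-\varphi(*)-\psi(*)-\int u\,d\mu-\int v\,d\nu .
$$

So $\pi$-almost every pair with $u(x)=v(y)=0$ satisfies

$$
\|x-y\|^2=-\varphi(*)-\psi(*)\ge\theta>0.
$$

But $\|x\|^2-2U(x)$ is constant on $S_1\cap\{u=0\}$, so its gradient vanishes almost everywhere on that set. This means $y=\nabla U(x)=x$. Hence these pairs form a $\pi$-null set. □

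Call $z$ *regular* if $m(z)>0$, Lemma 4.2 holds at $z$, and:

* $z$ is a Lebesgue point of $m,m_1,m_2$;
* $z$ is a density point of each of the sets $\{u\circ\mathsf x=0\}$, $\{v\circ\mathsf y=0\}$, $\{u\circ\mathsf x>1/j\}$, $\{v\circ\mathsf y>1/j\}$, $j\ge1$, to which it belongs;
* the balls of radius $r$ around $\mathsf x(z)$ and $\mathsf y(z)$ have mass $o(r^k)$ for $\mu|_{S_1^c}$ and $\nu|_{S_2^c}$ respectively.

By Lebesgue's differentiation theorem, $M$-almost every $z$ is regular. At a regular point we describe only the first alternative in (ii). If it fails, the roles of the two samples are exchanged.

Put $h=n^{-1/k}$ and $I=z+h\Lambda_L$. For any set $I$, write $I_i=z_i^{-1}(I)\subset S_i$. For fixed $L$ and regular $z$, three facts hold as $n\to\infty$.

**(R1)** The images of $n\mu_n|_{I_1}$ and $n\nu_n|_{I_2}$ under $(z_i-z)/h$ converge in law, in total variation, to $\xi|_\Lambda$ and $\eta|_\Lambda$ with $\lambda_i=m_i(z)$. This follows from the Lebesgue point property and the Poisson approximation of binomial laws. We couple them with their limits so that they agree with probability tending to one.

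**(R2)** For some $j$, with probability tending to one, all observations in $I_2$ have $v>1/j$. With probability tending to one, those in $I_1$ either all have $u=0$ or all have $u>0$. This follows from the density point property.

**(R3)** If $z_1(x)=z+hs$ and $z_2(y)=z+ht$, then, uniformly for bounded $s,t$,

$$
h^{-2}D(x,y)=q(s-t)+o(1),\qquad q(t)=\langle J(\mathrm{Id}-J)t,t\rangle .
$$

This follows from (13) and the differentiability of $\mathsf y$ at $z$.

We write $\underline S_L(z)$, $\overline S_L(z)$ and $\beta(z)$ for the objects of Section 4.1 with these parameters. At nonregular points we set them equal to zero.

### 4.3. Proof of Theorem 3.2

We show that $\liminf n^{2/k}b_n\ge\int\beta(z)\,dz$ in every dimension, and that $\limsup n^{2/k}b_n\le\int\beta(z)\,dz<\infty$ for $k\ge5$. The integral is positive by Proposition 4.1.

*Step 1. The lower bound.* Define a random measure by

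$$
\mathcal E_n(I)=\frac12\int\big(1_{I_1}(x)+1_{I_2}(y)\big)D\,d\hat\pi+\int_{I_1}u\,d(\mu_n-\hat\pi_1)+\int_{I_2}v\,d(\nu_n-\hat\pi_2).
$$

By (11) and Fubini's theorem,

$$
n^{2/k}b_n\ge L^{-k}\int nh^{-2}\,E\mathcal E_n(z+h\Lambda_L)\,dz. \tag{14}
$$

Fix a regular $z$ and let $I=z+h\Lambda_L$. We claim that, for $L\ge L_0(z)$ and with probability tending to one, every pair of observations $x,y$ with $z_2(y)\in z+h\Lambda^\circ$ and $D(x,y)\le2\sqrt L\,h^2$ has $x\in I_1$.

Write $z''=z_2(y)=z+ht$. By (12) and the subgradient inequality, for every $z'$,

$$
D(x,y)\ge2\langle\mathsf y(z')-\mathsf y(z''),\,x-\mathsf x(z')\rangle .
$$

Take $z'=z''+h(\mathrm{Id}-J)^{-1}\omega$, where $\omega$ is a unit vector in the direction of $x-\mathsf x(z'')$. Then $\mathsf y(z')-\mathsf y(z'')=h\omega+o(h)$. For large $n$ it follows that

$$
D(x,y)\ge h\|x-\mathsf x(z'')\|-Ch^2 .
$$

So $x$ lies within $O(h)$ of $\mathsf x(z)$. By regularity, with probability tending to one, all observations of the first sample in that ball belong to $S_1$.

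Monotonicity of $\mathsf x$ along rays from $z$, together with $J>0$, gives a constant $c>0$ such that

$$
\|\mathsf x(z')-\mathsf x(z)\|\ge c\min(1,\|z'-z\|)\qquad\text{for all }z'.
$$

Hence $z_1(x)=z+hs$ with $s$ bounded. Now (R3) yields $q(s-t)\le2\sqrt L+o(1)$. For large $L$ this forces $\|s-t\|<\sqrt L$, so $s\in\Lambda$. The claim is proved.

Use the rescaled restriction of $n\hat\pi$ to $I_1\times I_2$ as a competitor for $\underline S_L(z)$. Any mass of the second sample in the inner cube that it leaves unmatched is either trimmed or coupled with a point outside $I_1$. By (R2) and the claim, each unit of this mass contributes at least $\sqrt L$ to $nh^{-2}\mathcal E_n(I)$. With (R1) and (R3), we obtain

$$
nh^{-2}\mathcal E_n(I)\ge\underline S_L(z)-o_P(1).
$$

Apply Fatou's lemma in (14), first as $n\to\infty$ and then as $L\to\infty$. This proves the lower bound.

*Step 2. A family of admissible plans.* From now on $k\ge5$. Select each $X_i$ independently with probability $(d\pi_1/d\mu)(X_i)$, and each $Y_j$ with probability $(d\pi_2/d\nu)(Y_j)$. Observations with $u>0$ or $v>0$ are almost surely selected.

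The numbers $N_i$ of selected points are binomial with parameters $n$ and $1-\alpha_i$. Given these numbers, the selected points are i.i.d. from $\pi_1$ and $\pi_2$. Let $F,G$ be their empirical probability measures. Quantities that involve $F$ and $G$ are taken to be zero when $N_1N_2=0$.

Call a probability $\sigma$ *suitable* if

$$
\sigma_1\le\frac n{N_1}P_n,\qquad\sigma_2\le\frac n{N_2}Q_n, \tag{15}
$$

and moreover $\sigma_1=F$ on $\{u>0\}$ and $\sigma_2=G$ on $\{v>0\}$. The potentials are constant on $\{u=0\}$ and $\{v=0\}$ respectively. So a suitable $\sigma$ satisfies

$$
\int\|x-y\|^2d\sigma=\int D\,d\sigma+\int\varphi\,dF+\int\psi\,dG .
$$

Given $N_1,N_2\ge1$, the sum of the last two terms has mean $\theta$.

Put

$$
\epsilon_n=1\wedge\max_i\frac{(1-c_iN_i/n)_+}{\alpha_i},
$$

where a term with $\alpha_i=0$ is read as zero. If $\epsilon_n<1$, then $N_i\ge1$ and

$$
(1-\epsilon_n)\frac n{N_i}+\epsilon_n\le c_i\frac{1-\epsilon_n}{1-\alpha_i\epsilon_n}+\epsilon_n\le c_i .
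$$

Thus $(1-\epsilon_n)\sigma+\epsilon_nP_n\otimes Q_n$ is always admissible for $T_n$. Since $E\epsilon_n^2=O(1/n)$, Cauchy–Schwarz and the fourth moments give

$$
b_n\le E\int D\,d\sigma+O(n^{-1/2}) \tag{16}
$$

for every random suitable $\sigma$.

To build $\sigma$, partition $\mathbb R^k$ into a grid of cubes $I$ of side $r=Lh$, and put $d_n(I)=|F(I_1)-G(I_2)|$. From the heavier of $F|_{I_1}$ and $G|_{I_2}$, set aside a proportional part of mass $d_n(I)$. We call it the *surplus*. The two *retained* parts have equal masses. Since $E(N_i^{-1};N_i\ge1)\le C/n$, every Borel set $I$ satisfies

$$
Ed_n(I)\le C\min\big(M(I),\sqrt{M(I)/n}\big)\le Cn^{-\kappa}M(I)^{1-\kappa},\qquad0\le\kappa\le\tfrac12. \tag{17}
$$

*Step 3. The surplus.* Fix $\kappa$ with $2/k<\kappa<4/(k+4)$, which is possible because $k>4$. Extend the grid to nested grids of sides $l=2^jr$. To do so, double the cube containing the origin alternately in the positive and negative coordinate directions. For $j\ge2$, the central cube then contains the open ball of radius $l/4$ about the origin.

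We have $4(1-\kappa)/\kappa>k$. Hölder's inequality and the fourth moment of $M$ therefore give, for the cubes of side $l$,

$$
\sum_IM(I)^{1-\kappa}\le Cl^{-k\kappa}\quad(l\le1),\qquad\sum_{I\not\ni0}M(I)^{1-\kappa}\le Cl^{-4(1-\kappa)}\quad(l>1).
$$

The imbalance $d_n$ of the central cube is at most the sum of the others.

Couple the surplus parts greedily in the coordinates $z_1,z_2$. By (13) and (17), for large $n$ their expected $D$-cost is at most

$$
Cn^{-\kappa}\Big(\sum_{r\le l\le1}l^{2-k\kappa}+\sum_{l>1}l^{4\kappa-2}\Big)\le CL^{2-k\kappa}h^2. \tag{18}
$$

The sums run over $l=2^jr$, and $C$ does not depend on $L$ or on the position of the grid.

*Step 4. The retained parts.* Consider the measures on $I_1\times I_2$ with the following properties:

* their mass is the retained mass;
* their marginals, added to the surplus, respect (15);
* their marginals agree with the retained parts on $\{u>0\}$ and $\{v>0\}$.

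Let $R_n(I)$ be $nh^{-2}$ times the least $D$-cost of such a measure. The minimizers for all cubes of the grid, together with the surplus coupling, form a suitable plan. Average over translations of the grid. Then (16) and (18) give

$$
n^{2/k}b_n\le L^{-k}\int ER_n(z+h\Lambda_L)\,dz+CL^{2-k\kappa}+o(1). \tag{19}
$$

Any coupling of the retained parts is allowed, so (13) gives

$$
R_n(I)\le kL^2\,nG(I_2). \tag{20}
$$

Let $I=z+h\Lambda_L$ with $z$ regular. After rescaling, the bounds in (15) become $(1+o_P(1))\xi$ and $(1+o_P(1))\eta$. Take a minimizer for $\overline S_L(z)$, and reduce it until it fits under these bounds minus the surplus. This removes mass at most $nd_n(I)+o_P(1)$. Then complete it inside the cube until it has the retained mass, at a cost of at most $kL^2$ per unit.

By (R2), the result is allowed with probability tending to one. Indeed, on a side where all observations have positive $u$ or $v$, the available measure equals the retained part, and it is exhausted. On a side where all have $u=0$, no agreement is required. Hence, by (R3),

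$$
R_n(I)\le\overline S_L(z)+kL^2\,nd_n(I)+o_P(1).
$$

The right side of (20) has bounded second moments, so we may pass to expectations. With (17), this yields

$$
\limsup_nL^{-k}ER_n(I)\le L^{-k}E\overline S_L(z)+C\min\big(L^2m(z),\,L^{2-k/2}m(z)^{1/2}\big). \tag{21}
$$

By (20), this also holds at Lebesgue points of $m$ with $m(z)=0$, and hence almost everywhere.

Again by (20), the integrand in (19) is at most $kL^2nM(z+h\Lambda_L)$. This bound converges almost everywhere to $kL^{k+2}m(z)$ and has the same integral as its limit. Fatou's lemma therefore allows us to insert (21) into (19).

Finally, let $L\to\infty$. By Proposition 4.1, the right side of (21) tends to $\beta(z)$ and is at most $Cm(z)^{1-2/k}$. This function is integrable by Hölder's inequality, because $M$ has a finite fourth moment and $4>2k/(k-2)$. Since $2-k\kappa<0$, dominated convergence gives

$$
\limsup n^{2/k}b_n\le\int\beta(z)\,dz<\infty. \qquad\square
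$$
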